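\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\hth}{\hat{\bm{\theta}}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Regret Proof for Cluster Sketch Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret guarantee of the Cluster Sketch Linear Bandit (CS-LB) algorithm of Yang, Xie and Lian, which splits $N$ arms into $K$ clusters of rank at most $l$ and has regret $\widetilde{O}(l\sqrt{KT})$. The original analysis rests on the self-normalized confidence theorem of OFUL and on spectral error bounds for matrix sketches. We prove the same bound, with the same radius, constant and failure probability, from one Gaussian integral and one determinant identity. The argument takes little more than a page, lemmas included, and the only result it quotes is Ville's inequality. It also covers three situations that the original proof passes over: outdated sentinels, the first visit to each cluster, and $K>N/l$. A short supplement treats the degenerate case $l>N$.
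\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner repeatedly picks a vector in $\mathbb{R}^d$ and observes a noisy linear function of it. Optimistic methods such as LinUCB \cite{LinUCB} and OFUL \cite{OFUL} update a $d\times d$ matrix in every round. Sketching makes the update cheaper \cite{SOFUL}, but the discarded part of the spectrum then enters the regret bound.

For a fixed finite arm set, Yang, Xie and Lian \cite{CSLB} avoid this loss. Their algorithm CS-LB groups the arms into clusters of rank at most $l$, so that an $l$-row sketch of each cluster is exact. It moves between clusters by comparing stored upper confidence bounds, called sentinels. Their main theorem is a regret bound with no spectral error term. Its proof, however, passes through the general theory of both OFUL and lossy sketches.

We give a direct proof of that theorem. Our contributions are the following.
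\begin{itemize}
\item \textbf{A Short, Self-Contained Proof.} We bound the sum of \emph{squared} regrets in each cluster by the same log-determinant that controls the estimation error, and add over clusters. The proof needs no sketching error bound, no split of the error into noise and bias, no truncation of widths, and no visit counts.
\item \textbf{Optimism for One Cluster Only.} The algorithm's radius has to be valid only in the cluster of the best arm. This observation handles outdated sentinels and removes the condition $K\le N/l$ used in \cite{CSLB}.
\item \textbf{The Full Statement.} The algorithm and all constants are unchanged. The bound holds for all horizons at once, and the hypothesis $\lambda\ge1$ is not needed.
\end{itemize}

\section{Related Work}
\textbf{Linear Bandits.}
Dani, Hayes and Kakade \cite{DHK} bounded the squared regrets of an optimistic algorithm by the growth of a determinant, and we follow their scheme. Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{OFUL} sharpened the confidence radius with a self-normalized inequality. Our Lemma~\ref{lem:det} is the classical computation behind their Lemmas 10 and 11. Mixtures of martingales go back to Robbins and his coauthors \cite{Robbins}. Our Lemma~\ref{lem:conf} is also known: Flynn et al.\ \cite{Flynn} obtained its radius, and Kirschner et al.\ \cite{Kirschner} derived it by mixing the likelihood ratio, which is the proof we give. The constant $1/\ln2$ in the sum of squared widths appears in \cite{Flynn} as well.

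\textbf{Sketching Bandits.}
Kuzborskij, Cella and Cesa-Bianchi \cite{SOFUL} combined OFUL with Frequent Directions (FD) \cite{FD} and bounded the regret in terms of the spectral tail. The work closest to ours is \cite{CSLB}, to which the algorithm and the regret bound are due. Its authors later replaced the sketches by orthonormal bases \cite{CBL}. They state the same bound for that variant, by appeal to the standard OFUL analysis in cluster coordinates.

\section{Problem Setting}
\subsection{Notation and Definition}
Vectors are columns, and $\|\bx\|_{\bm{A}}^2=\bx^\top\bm{A}\bx$ for positive definite $\bm{A}$. The rank of a set of vectors is the dimension of its span. We fix a sketch size $l\ge1$, a regularizer $\lambda>0$ and a level $\delta\in(0,1)$. Logarithmic factors are hidden by $\widetilde{O}$.

\subsection{Stochastic Linear Bandits}
The arm set $\mathcal{A}$ consists of $N$ known vectors in $\mathbb{R}^d$. In round $t$ the learner plays $\bx_t\in\mathcal{A}$ and sees $y_t=\bx_t^\top\bth^*+\eta_t$, where $\bth^*$ is unknown. Let $\mathcal{F}_t=\sigma(\bx_1,y_1,\dots,\bx_{t-1},y_{t-1},\bx_t)$. The assumptions are those of \cite{CSLB}.

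\begin{assumption}\label{as:noise}
$\mathbb{E}[e^{a\eta_t}\mid\mathcal{F}_t]\le e^{a^2R^2/2}$ for all $a\in\mathbb{R}$ and $t\ge1$.
\end{assumption}
\begin{assumption}\label{as:norm}
$\|\bth^*\|_2\le S$, and $\|\bx\|_2\le L$ for every $\bx\in\mathcal{A}$.
\end{assumption}

Fix a best arm $\bx^*$ and put $\mu^*=\bx^{*\top}\bth^*$. Regret is measured in expected rewards:
\[
\Reg(T)=\sum_{t=1}^T r_t,\qquad r_t=\mu^*-\bx_t^\top\bth^*\in[0,2LS].
\]

\section{Algorithm}
We first list the points that the original analysis leaves open, and then recall CS-LB.

\subsection{Limitations of the Existing Analysis}\label{sec:limits}
\textbf{Outdated Sentinels.} The proof in \cite{CSLB} identifies each sentinel with the largest current upper confidence bound in its cluster. But a sentinel is refreshed only when its cluster is played, while the radius grows in every round.

\textbf{First Visits.} Sentinels start at $+\infty$, so the first pull in a cluster need not be optimistic. Take $l=1$, arms $(1,0)$ and $(0,\epsilon)$, and $\bth^*=(1,0)$. The first pull of the second arm has regret $1$, although its confidence width tends to $0$ with $\epsilon$.

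\textbf{Number of Clusters.} The union bound in \cite{CSLB} requires at most $N/l$ clusters. This fails for $N=l+1$ independent arms when $l\ge2$.

\subsection{Cluster Sketch Linear Bandits}
\textbf{FD Sketching.} Given a sketch $\bS\in\mathbb{R}^{l\times d}$ and an arm $\bx$, the update appends the row $\bx^\top$ and computes an SVD. The rows of the new sketch $\bS'$ are the top $l$ right singular vectors, each multiplied by its singular value.\footnote{In Algorithm 1 of \cite{CSLB} we read $\hat{\bm{\Sigma}}$ as holding the squared singular values, as the identity $\bS^\top\bS=\bm{X}^\top\bm{X}$ in that paper requires.} If the stacked matrix has rank at most $l$, only a zero singular value is dropped, so $\bS'^\top\bS'=\bS^\top\bS+\bx\bx^\top$. The inverse of $\lambda\bI+\bS^\top\bS$ is computed exactly as $\lambda^{-1}(\bI-\bS^\top(\lambda\bI+\bS\bS^\top)^{-1}\bS)$.

\textbf{Cluster Warm-up.} Before any reward is seen, each arm in turn joins the first cluster whose rank would stay at most $l$, or opens a new cluster if there is none. Let $K$ be the number of clusters, written $N_{\mathcal{A}}^l$ in \cite{CSLB}. A second cluster is opened only after the first holds at least $l$ arms, and no cluster is empty. Hence
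\begin{equation}\label{eq:count}
l+K-1\le N\quad\text{if } l\le N,\qquad\qquad K=1\quad\text{if } l>N.
\end{equation}

\textbf{Confidence Ellipsoid.} The sketches are reset to zero after the warm-up. Let $\cW_t$ be the cluster played in round $t$. Clusters have rank at most $l$, so by induction every sketch update is exact. At the start of round $t$, cluster $\cC$ therefore holds the ordinary ridge statistics
\[
\bV_{\cC,t}=\lambda\bI+\sum_{s<t:\,\cW_s=\cC}\bx_s\bx_s^\top,\qquad
\hth_{\cC,t}=\bV_{\cC,t}^{-1}\sum_{s<t:\,\cW_s=\cC}y_s\bx_s .
\]
The index of $\bx\in\cC$ is $\UCB_t(\bx)=\bx^\top\hth_{\cC,t}+\beta_t\|\bx\|_{\bV_{\cC,t}^{-1}}$, where
\begin{equation}\label{eq:beta}
\beta_t=R\sqrt{\gamma_t(l)+2\ln\frac{N}{l\delta}}+S\sqrt{\lambda},\qquad
\gamma_t(m)=m\ln\Bigl(1+\frac{tL^2}{m\lambda}\Bigr).
\end{equation}
The radicand is positive when $l\le N$. When $l>N$, the algorithm is defined only if the radicand is nonnegative at $t=1$, and we take this as understood.

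\begin{lemma}[cf.\ \cite{Flynn,Kirschner}]\label{lem:conf}
Let $m$ be a positive integer, let $\cC$ be a cluster of rank at most $m$, and let $p\in(0,1)$. With probability at least $1-p$, for all $t\ge1$,
\[
\|\hth_{\cC,t}-\bth^*\|_{\bV_{\cC,t}}^2\le\lambda S^2+R^2\Bigl(\gamma_t(m)+2\ln\frac1p\Bigr).
\]
\end{lemma}

\textbf{Sentinel Strategy.} Each cluster stores a number $U(\cC)$, and the cluster with the largest number is played. Algorithm~\ref{alg} gives the rule. Ties may be broken arbitrarily.

\begin{algorithm}[!ht]
\caption{CS-LB \cite{CSLB}}\label{alg}
\begin{algorithmic}[1]
\STATE Form the clusters and set $U(\cC)=+\infty$ for each of them
\FOR{$t=1,2,\dots$}
\STATE Choose $\cW_t\in\arg\max_{\cC}U(\cC)$ and $\bx_t\in\arg\max_{\bx\in\cW_t}\UCB_t(\bx)$
\STATE Observe $y_t$ and update the sketch and the estimate of $\cW_t$
\STATE $U(\cW_t)\leftarrow\max_{\bx\in\cW_t}\UCB_{t+1}(\bx)$
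\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\subsection{Regret Analysis}
\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:norm} hold and that $\lambda\ge L^2$. With probability at least $1-\delta$, Algorithm~\ref{alg} with the radius \eqref{eq:beta} satisfies, for all $T\ge1$,
\begin{equation}\label{eq:squares}
\sum_{t=1}^T r_t^2\le 8K\beta_T^2\gamma_T(l),
\end{equation}
and consequently
\begin{equation}\label{eq:regret}
\Reg(T)\le 2\beta_T\sqrt{2lKT\ln\Bigl(1+\frac{TL^2}{\lambda l}\Bigr)}=\widetilde{O}\bigl(l\sqrt{KT}\bigr).
\end{equation}
\end{theorem}

Inequality \eqref{eq:regret} is Theorem 5.1 of \cite{CSLB}. Both Lemma~\ref{lem:conf} and Theorem~\ref{thm:main} are proved in the Appendix.

The idea is that the sentinel of the best arm's cluster never falls below $\mu^*$, however old it is. Every pull other than a first visit then has index at least $\mu^*$, whether or not the radius is valid for the cluster being played. So the other clusters can be analyzed with a slightly larger radius and a smaller failure probability.

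\subsection{Comparison of the Proofs}
Table~\ref{tab} shows what replaces each step of the original argument. Inserting the confidence lemma of \cite{Kirschner} into that argument would change only the second row, and would leave the three points of Section~\ref{sec:limits} open.

\begin{table}[!ht]
\centering\small
\begin{tabular}{p{0.16\textwidth}p{0.40\textwidth}p{0.34\textwidth}}
\toprule
Step & Proof in \cite{CSLB} & This proof\\
\midrule
Exact sketches & Quotes Proposition 3 of \cite{SOFUL} & The dropped singular value is zero\\
Estimation error & Quotes Theorem 2 of \cite{OFUL}, which combines a self-normalized inequality with a bias bound & One Gaussian integral and Ville's inequality\\
Sum of widths & Truncates the widths, quotes a sketched potential bound, and shows that its spectral tail vanishes & One determinant identity, with no truncation\\
Summation & Visit counts, and Cauchy--Schwarz both within and across clusters & Squared regrets add, and Cauchy--Schwarz is applied once\\
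\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\section{Conclusion}
The regret bound of CS-LB holds exactly as stated in \cite{CSLB}, and it follows from two short computations and a lower bound on a single sentinel.

The proof remains an argument by optimism, and its two lemmas are known. What we add is the shorter route from them to the theorem, including the unequal treatment of the clusters. The sentinel step uses that $\mu^*$ is constant in time, so it does not cover changing arm sets.

\appendix
\section{Supplementary Proof}
\subsection{Notation in Proof}
Let $\cC^*$ be the cluster containing $\bx^*$. It does not depend on the rewards. We write
\[
w_t=\|\bx_t\|_{\bV_{\cW_t,t}^{-1}},\qquad
\xi_{\cC,t}=\|\hth_{\cC,t}-\bth^*\|_{\bV_{\cC,t}},\qquad
\beta=\beta_T,\qquad \gamma=\gamma_T(l).
\]

\subsection{Technical Lemmas}
We quote Ville's inequality \cite{Ville}: if $(M_t)_{t\ge1}$ is a nonnegative supermartingale and $M_1>0$ is constant, then $\mathbb{P}(\exists t: M_t>M_1/p)\le p$ for every $p\in(0,1)$.

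\begin{lemma}\label{lem:det}
Let $m$ be a positive integer and $\cC$ a cluster of rank at most $m$. For all $t\ge0$,
\[
\sum_{s\le t:\,\cW_s=\cC}\ln(1+w_s^2)=\ln\det(\bV_{\cC,t+1}/\lambda)\le\gamma_t(m).
\]
\end{lemma}
\begin{proof}
The equality telescopes from $\det(\bV+\bx\bx^\top)=(1+\|\bx\|_{\bV^{-1}}^2)\det\bV$. The positive semidefinite matrix $\bV_{\cC,t+1}/\lambda-\bI$ has at most $m$ nonzero eigenvalues, and their sum is at most $tL^2/\lambda$. The inequality follows by AM--GM.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}
The ridge loss of $\cC$ is a quadratic with minimizer $\hth_{\cC,t}$:
\[
f_t(\bth):=\lambda\|\bth\|_2^2+\sum_{s<t:\,\cW_s=\cC}(y_s-\bx_s^\top\bth)^2
=f_t(\hth_{\cC,t})+\|\bth-\hth_{\cC,t}\|_{\bV_{\cC,t}}^2 .
\]
If $R=0$, the noise vanishes and $\xi_{\cC,t}^2\le f_t(\bth^*)\le\lambda S^2$. If $R>0$, the Gaussian integral gives
\[
M_t:=\Bigl(\frac{\lambda}{2\pi R^2}\Bigr)^{d/2}\int_{\mathbb{R}^d}\exp\Bigl(\frac{f_t(\bth^*)-f_t(\bth)}{2R^2}\Bigr)\,\mathrm{d}\bth
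=\frac{\exp\bigl(\xi_{\cC,t}^2/(2R^2)\bigr)}{\sqrt{\det(\bV_{\cC,t}/\lambda)}} .
\]
A round with $\cW_t=\cC$ multiplies the integrand by $\exp(h\eta_t/R^2-h^2/(2R^2))$, where $h=\bx_t^\top(\bth-\bth^*)$. By Assumption~\ref{as:noise}, this factor has mean at most $1$ given $\mathcal{F}_t$. Other rounds leave the integrand unchanged. By Tonelli's theorem $(M_t)$ is a supermartingale, and $M_1\le\exp(\lambda S^2/(2R^2))$. By Ville's inequality, with probability at least $1-p$ we have $M_t\le M_1/p$ for all $t$. Take logarithms and use $\ln\det(\bV_{\cC,t}/\lambda)\le\gamma_t(m)$ from Lemma~\ref{lem:det}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Since $\Reg(T)^2\le T\sum_t r_t^2$, it suffices to prove \eqref{eq:squares}. We start with two deterministic bounds. We have $w_t^2\le L^2/\lambda\le1$, so $w_t^2\ln2\le\ln(1+w_t^2)$ by concavity. Lemma~\ref{lem:det} then gives, for every cluster,
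\begin{equation}\label{eq:widths}
\sum_{t\le T:\,\cW_t=\cC}w_t^2\le\frac{\gamma}{\ln2}\le\frac32\gamma .
\end{equation}
Also $\lambda S^2\le\beta^2$, so $r_t\le2LS\le2\beta$ and
\begin{equation}\label{eq:trivial}
\sum_{t=1}^T r_t^2\le4\beta^2\,\frac{TL^2}{\lambda}=4l\beta^2\bigl(e^{\gamma/l}-1\bigr).
\end{equation}

Now let $l\le N$; the degenerate case $l>N$ is treated in Section~\ref{sec:degenerate}. Apply Lemma~\ref{lem:conf} with $m=l$, taking $p=l\delta/N$ for $\cC^*$ and $p=\delta/N$ for every other cluster. By \eqref{eq:count} these probabilities sum to at most $\delta$. Thus, with probability at least $1-\delta$, for all $t$ and $\cC$,
\begin{equation}\label{eq:event}
\xi_{\cC^*,t}\le\beta_t,\qquad \xi_{\cC,t}^2\le\beta_t^2+2R^2\ln l .
\end{equation}
We work on this event, which does not depend on $T$. By Cauchy--Schwarz, $|\bx^\top(\hth_{\cC,t}-\bth^*)|\le\xi_{\cC,t}\|\bx\|_{\bV_{\cC,t}^{-1}}$. Hence $\UCB_t(\bx^*)\ge\mu^*$ for all $t$, and
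\begin{equation}\label{eq:step}
\UCB_t(\bx_t)\ge\mu^*\quad\Longrightarrow\quad r_t\le(\beta_t+\xi_{\cW_t,t})\,w_t .
\end{equation}

\textbf{The Best Arm's Cluster.} If $\cW_t=\cC^*$, then $\UCB_t(\bx_t)\ge\UCB_t(\bx^*)\ge\mu^*$, so $r_t\le2\beta w_t$. By \eqref{eq:widths}, these rounds contribute at most $6\beta^2\gamma$ to $\sum_{t\le T}r_t^2$.

\textbf{The Other Clusters.} Fix $\cC\ne\cC^*$. Its first visit contributes at most $4\beta^2$. Let $t$ be a later visit and $s$ the one before it. Every value ever stored in $U(\cC^*)$ is at least $\mu^*$. The statistics of $\cC$ are the same at times $s+1$ and $t$, and $\beta_{s+1}\le\beta_t$. So at the start of round $t$,
\[
\mu^*\le U(\cC^*)\le U(\cC)=\max_{\bx\in\cC}\UCB_{s+1}(\bx)\le\UCB_t(\bx_t).
\]
By \eqref{eq:step} and \eqref{eq:event}, $r_t^2\le2(\beta_t^2+\xi_{\cC,t}^2)w_t^2\le4(\beta^2+R^2\ln l)w_t^2$. Now use \eqref{eq:widths}, together with $R^2\gamma\le\beta^2$ and $1+\log_2l\le l$ for integers $l\ge1$. The contribution of $\cC$ is at most
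\[
4\beta^2+4(\beta^2+R^2\ln l)\frac{\gamma}{\ln2}
\le6\beta^2\gamma+4\beta^2(1+\log_2l)\le\beta^2(6\gamma+4l).
\]

\textbf{Summation.} Altogether $\sum_{t\le T}r_t^2\le\beta^2\bigl(6K\gamma+4(K-1)l\bigr)$. This gives \eqref{eq:squares} if $K=1$ or $\gamma\ge2l$. If $K\ge2$ and $\gamma<2l$, then \eqref{eq:trivial} is at most $16\beta^2\gamma\le8K\beta^2\gamma$, because $e^z-1\le4z$ on $[0,2]$. \qed

\subsection{More Sketch Rows Than Arms}\label{sec:degenerate}
The proof in \cite{CSLB} does not reach the case $l>N$, but the statement does not exclude it, so we prove \eqref{eq:squares} here too. Now $K=1$. A single arm has no regret, so let $2\le N<l$. If $\gamma\le l$, then \eqref{eq:trivial} suffices, because $e^z-1\le2z$ on $[0,1]$. So let $\gamma>l$.

Write \eqref{eq:beta} as $\beta_t=R\rho_t+S\sqrt\lambda$, where $\rho_t$ is the square root. Since $\rho_1^2\ge0$, we have $\rho_t^2\ge\gamma_t(l)-\gamma_1(l)$. Put $c=\ln(l/N)\le\ln(l/2)\le l/(2e)$, and
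\[
g_t=\gamma_t(l)-\gamma_t(N)=\int_N^l\phi\Bigl(\frac{tL^2}{m\lambda}\Bigr)\,\mathrm{d}m,\qquad
\phi(z)=\ln(1+z)-\frac{z}{1+z}.
\]
The function $\phi$ increases from $\phi(0)=0$, and $\phi(6)>1$. Lemma~\ref{lem:conf} with $m=N$ and $p=\delta$ says that, with probability at least $1-\delta$, for all $t$,
\[
\xi_{\cC^*,t}^2\le\beta_t^2+2R^2c-R^2g_t-2RS\sqrt\lambda\,\rho_t .
\]
Call round $t\le T$ \emph{bad} if $\xi_{\cC^*,t}>\beta_t$. In every other round $r_t\le2\beta w_t$ as before, and those rounds contribute at most $6\beta^2\gamma$.

In a bad round, the last display forces both $g_t<2c$ and $S\sqrt\lambda\,\rho_t<Rc$. The first inequality implies $tL^2/\lambda<6l$: otherwise the integrand defining $g_t$ would exceed $1\ge2/m$, giving $g_t\ge2c$. On $[0,6l]$ the function $u\mapsto l\ln(1+u/l)$ has slope at least $1/7$, so $\rho_t^2\ge(t-1)L^2/(7\lambda)$. The second inequality now gives $(t-1)L^2S^2\le7R^2c^2\le R^2l^2/4$.

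Apply this to the last bad round $t$, if there is one. Since $\gamma_1(l)\le1$, we have $\rho_T^2\ge l-1$, and the bad rounds contribute at most
\[
4tL^2S^2\le R^2l^2+4\lambda S^2\le2l\bigl(R^2(l-1)+\lambda S^2\bigr)\le2\beta^2\gamma .
\]
The total is at most $8\beta^2\gamma$, which is \eqref{eq:squares}. \qed

\end{document}
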